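\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\hel}{\mathsf h}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title{The draws of a multicolored randomly reinforced urn:\\ equivalence of laws and efficient inference with unobserved payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomly reinforced urn is a bandit rule in which the drawn colors are the arms played and the reinforcements are the payoffs. We determine what the draws alone reveal about the payoffs, for any number of colors, multiple drawings and correlated payoffs with $2+\epsilon$ moments. The likelihood of the draws is found explicitly up to a convergent factor. The draw sequences of two urns have either equivalent or singular laws, according to whether the ratios of their mean payoffs and an explicit list of relative variances and covariances agree. The experiment generated by the draws is locally asymptotically mixed normal, and we construct an efficient estimator of the mean ratios and a chi-squared test of equal means. The estimator converges at the same rates as the sample means of the payoffs. Where those have asymptotic covariance $\Gamma$, it has covariance $B^2$, with $B=\frac12+(\frac14+\Gamma)^{1/2}$. The matrix $\Gamma$ is itself estimable at the optimal rate $(\log n)^{-1/2}$.
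\end{abstract}

\section{Introduction}\label{sec1}

In P\'olya's urn a ball is drawn at random and put back together with a fixed number of balls of its color. In the randomly reinforced urn (RRU) this number is random, with a mean $m_k$ that depends on the color $k$. The colors with the largest mean eventually take over \cite{MPS}. For this reason the model is used as a response-adaptive design and as a rule for multi-armed bandits.

Its statistical theory has been developed in stages. For two colors, May and Flournoy \cite{MF} showed that the inferior color is drawn of the order of $n^{m_2/m_1}$ times, and that the sample means of the payoffs are jointly asymptotically normal. Zhang, Hu, Cheung and Chan \cite{ZHCC} found the growth rates for many colors. Crimaldi, Louis and Minelli \cite{CLM1,CLM2} allowed several balls to be drawn at each stage of a two-color urn. Yang, Hu, Li and Bai \cite{YHLB} treated many colors, multiple drawings and correlated payoffs together (the MMRU model). If $\nu_{nk}$ counts the draws of color $k$ and $\hat m_{nk}$ is its average payoff, their Theorem 4.2 can be written as
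\begin{equation}\label{eq:YHLB}
\big(\sqrt{\nu_{nk}}\,\log(\hat m_{nk}/m_k)\big)_{k\le d}\longrightarrow\cN(0,\Sigma)\quad\text{stably},
\end{equation}
where $\Sigma$ is the random matrix in \eqref{eq:matrices} below. They derived from it a chi-squared test of equal means. A functional version, for a related urn, is in \cite{YYJ}.

These procedures use the payoffs. The payoffs also steer the urn, so they leave a trace in the draws. Which features of the payoff law can be seen in the long-run behavior of the draws? How well can the arms be compared from the draws alone? The first question is suggested by the simulations in \cite[Section 6.1]{YHLB}, which explore the influence of moments and correlations on the limiting allocation. The second arises in a trial whose allocations are visible while the responses are blinded, and in the election example of \cite{YHLB} if only successive polls are recorded. The difficulty is that the draws form a nonstationary hidden Markov model whose coordinates grow at different rates.

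This paper answers both questions. The answers are expressed through the projection $\Gamma$ of $\Sigma$ onto contrasts, and the solution $B\ge I$ of
\[
B^2-B=\Gamma .
\]
\begin{enumerate}
\item Up to a convergent positive factor, the likelihood of the draws is an explicit product of multinomial probabilities (Theorem \ref{th:lik}). In the symmetric case, random reinforcement with coefficient of variation $c$ is equivalent to \emph{deterministic} reinforcement of order $n^{\beta-1}$ at stage $n$, where $\beta^2-\beta=c^2$ (Corollary \ref{co:pem}).
\item Two urns have equivalent laws of draws if their mean ratios and their matrices $\Gamma$ agree, and singular laws otherwise (Theorem \ref{th:dich}).
\item The mean ratios can be estimated from the draws at the rates of \eqref{eq:YHLB}, with covariance $B^2$ in place of $\Gamma$. This is the efficiency bound (Theorems \ref{th:clt} and \ref{th:lamn}). Equality of means can therefore be tested without observing any payoff (Section \ref{sec5}).
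\end{enumerate}
The loss can be small. Relative to the sample means, the draws have asymptotic efficiency $38\%$ for exponential payoffs and $90\%$ for Bernoulli payoffs with success probability $0.01$.

The closest precedent for the second result is due to Lockhart \cite{Lock}. He showed that the generation sizes of a Galton--Watson process allow consistent estimation of essentially nothing beyond the mean, variance and lattice of the offspring law. There the state of the process is observed, whereas here it is hidden. Le Goff and Soulier \cite{LS} estimate the parameters of two-color urns from draws, using many independent runs of a model without hidden reinforcements. Guo et al.\ \cite{Guo} estimate payoffs from the actions of UCB and elimination algorithms, with nearly matching upper and lower bounds on the rate. Petriconi, Menet and Vernade \cite{PMV} recover the internal gap estimates of randomized learners. We know of no earlier classification of laws, or exact efficiency bound, for the draws of an RRU.

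Section \ref{sec2} sets up the model, and Section \ref{sec3} describes the law of the draws. Estimation and testing are treated in Sections \ref{sec4} and \ref{sec5}, and Section \ref{sec6} gives examples. The main proofs are in Appendix \ref{appA}, the technical lemmas in Appendix \ref{appB}, and standard tools in Appendix \ref{appC}.

\section{Notation and Assumptions}\label{sec2}

The urn has $d\ge2$ colors and composition $H_n=(H_{nk})_{k\le d}$. At stage $n$ we draw $N_n$ balls, with color counts $X_n$, and set
\[
H_{nk}=H_{n-1,k}+A_{nk}X_{nk}.
\]
Let $\F_n=\sigma(X_i,A_i:i\le n)$. For nonnegative integer vectors $x$ with sum $N_{n+1}$,
\[
\PP(X_{n+1}=x\mid\F_n)\ \propto\ \prod_k\frac1{x_k!}\prod_{0\le l<x_k}(H_{nk}-\iota l),
\]
where $\iota=0$ for sampling with replacement and $\iota=1$ for sampling without replacement. Put $s_n=d+\sum_{i\le n}N_i$ and $a_n=N_{n+1}/s_n$.

\begin{assumption}\label{as1}
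The $N_n$ are deterministic, $1\le N_n\le\bar N$, and $\sum_{i\le n}N_i(N_i-1)=\chi s_n+O(n^{1-\delta})$ for some $\chi\ge0$ and $\delta>0$. Also $H_{0k}>\iota(\bar N-1)$ for all $k$.
\end{assumption}

\begin{assumption}\label{as2}
The vector $A_n$ is independent of $(\F_{n-1},X_n)$ and has a fixed law $\mu$ on $[0,\infty)^d$. Its means $m_k$ are positive, and $\E|A_n|^{2+\epsilon_0}<\infty$ for some $\epsilon_0\in(0,1]$.
\end{assumption}

\begin{remark}
Both assumptions are in force throughout. Bounded i.i.d.\ batch sizes, chosen independently of the urn, are covered by conditioning on them. Then $\chi=\E N_1^2/\E N_1-1$, which is the quantity $Q/N-1$ of \cite{YHLB}. Payoffs may vanish and may be arbitrarily dependent across colors. We do not treat the adaptive batch sizes and time-varying payoff laws allowed in \cite{YHLB}.
\end{remark}

Write $P_\mu$ for the law of $(X_n)_{n\ge1}$. Define
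\[
\lambda_k=\log m_k,\qquad \rho_k=\frac{m_k}{\max_jm_j},\qquad \xi_{nk}=\frac{A_{nk}}{m_k}-1,\qquad V=\operatorname{Cov}(\xi_n).
\]
Let $\rho=\diag(\rho_k)$, and let $\cL=\{k:\rho_k=1\}$ be the set of leading colors. The observed counts and frequencies are
\[
\nu_{nk}=1+\sum_{i\le n}X_{ik},\qquad D_n=\diag(\nu_{nk}),\qquad f_n=\nu_n/s_n .
\]
For $\theta\in\mathbb R^d$ put $z_{nk}(\theta)=e^{\theta_k}\nu_{nk}/\sum_je^{\theta_j}\nu_{nj}$. Let $p_n(\cdot\,;u)$ be the multinomial law with parameters $N_{n+1}$ and $z_n(\lambda+u)$. Our statistics are built from standardized residuals and their power-weighted sums,
\begin{equation}\label{eq:T}
\eta_{n+1}(\theta)=D_n^{-1/2}\big(X_{n+1}-N_{n+1}z_n(\theta)\big),\qquad
T_n(K,\theta)=\sum_{i\le n}(s_i/s_n)^K\eta_i(\theta).
\end{equation}
Here $K$ is a symmetric matrix and $t^K=\exp(K\log t)$. The argument $\theta$ is omitted when $\theta=\lambda$. Adding a constant to all the $\theta_k$ changes nothing.

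\section{Asymptotic properties of the draws}\label{sec3}

We begin with the growth rates. Apart from the error term and the assumptions, they are known from \cite[Theorem 3.7]{YHLB}.

\begin{lemma}\label{le:growth}
There are random variables $\kappa_k\in(0,\infty)$ such that, almost surely, for some $\delta>0$,
\begin{equation}\label{eq:growth}
\nu_{nk}=\kappa_ks_n^{\rho_k}\big(1+O(n^{-\delta})\big),\qquad k\le d .
\end{equation}
\end{lemma}

Thus $f_n\to Z$, where $Z_k=\kappa_k1_{\{k\in\cL\}}$. Put $\kappa=\diag(\kappa_k)$, let $\sqrt Z$ be the vector with entries $\sqrt{Z_k}$, and define
\begin{equation}\label{eq:matrices}
\begin{gathered}
\Sigma_{jk}=V_{jk}\big(1_{\{j=k\}}+\chi\sqrt{Z_jZ_k}\big),\qquad
\Pi=I-\sqrt Z\sqrt Z^{\top},\qquad \Gamma=\Pi\Sigma\Pi,\\
B=\tfrac12I+(\tfrac14I+\Gamma)^{1/2},\qquad R=B-I,\qquad M=\rho^{1/2}(R+\tfrac12I)\rho^{1/2}.
\end{gathered}
\end{equation}
The matrices $\rho,\Pi,\Gamma,B,R,M$ commute, $\Sigma$ commutes with $\rho$, and
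\[
R=R\Pi\ge0,\qquad BR=\Gamma .
\]
We write $\Pi_n,\Gamma_n,R_n,M_n$ for the matrices obtained on replacing $Z$ by $f_n$. They are within $O(n^{-\delta})$ of their limits. Note that $\Pi_n\eta_{n+1}=\eta_{n+1}$.

\subsection{The likelihood of the draws}

Set
\[
T_n=T_n(M_n,\lambda),\qquad u_n^*=D_n^{-1/2}R_nT_n .
\]
Let $Q^*$ be the law under which $X_{n+1}$, given the earlier draws, has distribution $p_n(\cdot\,;u_n^*)$. This law involves no hidden variables, and it depends on $\mu$ only through $(\rho,V)$. Let $\Omega^*$ be the event that $\sup_n\nu_{nk}^{1/2-\epsilon}|u^*_{nk}|<\infty$ for all $k$ and all $\epsilon>0$.

\begin{theorem}\label{th:lik}
We have $Q^*(\Omega^*)>0$, and $P_\mu$ is equivalent to $Q^*(\,\cdot\mid\Omega^*)$. In particular,
\[
P_\mu(X_1,\dots,X_n)\Big/\prod_{i<n}p_i(X_{i+1};u_i^*)
\]
converges $P_\mu$-almost surely to a limit in $(0,\infty)$.
\end{theorem}

In the symmetric case $Q^*$ can be replaced by a time-dependent P\'olya urn in the sense of Pemantle \cite{Pem}.

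\begin{corollary}\label{co:pem}
Suppose that all means are equal and that $V_{kk}=c^2$ for all $k$. Suppose also that $N_n\equiv1$ or that $A_{n1}=\dots=A_{nd}$. Let $\beta=\frac12+(\frac14+c^2)^{1/2}$. Let $Q^\beta$ be the law of the draws, with replacement, from an urn in which each ball drawn at stage $n$ is reinforced by $s_n^{\beta-1}$. Then $P_\mu$ is equivalent to $Q^\beta(\,\cdot\mid\mathcal I)$, where $\mathcal I=\{\liminf_n\min_kf_{nk}>0\}$.
\end{corollary}

The conditioning is needed when $c>0$, since under $Q^\beta$ a given color is never drawn with positive probability.

\subsection{Equivalence and singularity}

\begin{theorem}\label{th:dich}
Consider two urns with the same batch sizes and with payoff laws $\mu$ and $\mu'$. Their initial compositions and sampling rules may differ. The laws $P_\mu$ and $P_{\mu'}$ are equivalent if
\begin{enumerate}
\item[(i)] $\rho=\rho'$;
\item[(ii)] $V_{kk}=V'_{kk}$ for every $k$ such that $\cL\ne\{k\}$;
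\item[(iii)] $\chi V_{jk}=\chi V'_{jk}$ for all distinct $j,k\in\cL$.
\end{enumerate}
If any of these conditions fails, the two laws are mutually singular.
\end{theorem}

\begin{remark}
A consistent estimator has the same limit under equivalent laws. So a functional of $\mu$ can be consistently estimated from the draws only if it is a function of the quantities in (i)--(iii). This rules out the common scale of the payoffs, their skewness, the relative variance of a unique best arm, and every correlation involving an inferior arm.
\end{remark}

\section{Parameter Estimation}\label{sec4}

\subsection{Estimators of the parameters}

The following estimators use only $X_1,\dots,X_n$. They need no knowledge of $H_0$, of $\cL$ or of the order of the means.

Let $\tilde\lambda_n$ maximize the concave function
\[
\theta\mapsto\sum_{i\le n}\sum_kX_{ik}\log z_{i-1,k}(\theta),
\]
with $\tilde\lambda_n=0$ if there is no maximizer. Put $\tilde\rho_n=\diag(\exp(\tilde\lambda_{nk}-\max_j\tilde\lambda_{nj}))$ and $\tilde Y_i=T_i(\tilde\rho_n/2,\tilde\lambda_n)$. With $[\,\cdot\,]_+$ the positive part of a symmetric matrix, define
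\[
\hat\Gamma_n=\frac12\Big[\frac1{\log s_n}\sum_{i<n}a_i\tilde Y_i\tilde Y_i^\top-\Pi_n\Big]_+ .
\]
Obtain $\hat B_n$ and $\hat M_n$ from $\hat\Gamma_n$ and $\tilde\rho_n$ as in \eqref{eq:matrices}. The final estimator is a one-step correction in the manner of Le Cam,
\[
\hat\lambda_n=\tilde\lambda_n+D_n^{-1/2}\hat B_n\,T_n(\hat M_n,\tilde\lambda_n).
\]

\begin{theorem}\label{th:gamma}
(i) $\hat\Gamma_n-\Gamma=O_p((\log n)^{-1/2})$.

(ii) For $\epsilon\in[0,1]$ let $\mu_\epsilon$ be the law of $(1-\epsilon)A_1+\epsilon m$, so that $V$ becomes $(1-\epsilon)^2V$. If $\epsilon_n=o((\log n)^{-1/2})$, the total variation distance between the laws of $(X_1,\dots,X_n)$ under $\mu$ and under $\mu_{\epsilon_n}$ tends to zero.
\end{theorem}

By (ii), relative changes in $V$ of smaller order than the rate in (i) cannot be detected. The means are estimated much faster.

\begin{theorem}\label{th:clt}
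We have $T_n\to\cN(0,\Pi)$ stably, and
\[
\Pi_nD_n^{1/2}(\hat\lambda_n-\lambda)=BT_n+o_p(1)\longrightarrow\cN(0,\Pi B^2)\quad\text{stably}.
\]
\end{theorem}

The kernel of $\Pi_nD_n^{1/2}$ consists of the constant vectors, so the theorem covers all the ratios $m_j/m_k$. By \eqref{eq:YHLB}, the same expression for the logarithms of the sample means has limiting covariance $\Gamma$. Since $\Pi B^2=\Gamma+\Pi B$, the cost of not observing the payoffs is $\Pi B$.

\subsection{Efficiency}

\begin{theorem}\label{th:lamn}
Fix $h\in\mathbb R^d$ and put $y=B^{-1}\Pi\kappa^{1/2}h$. Let $\mu_{n,h}$ be the law of $(e^{\theta_k}A_{1k})_{k\le d}$, where $\theta_k=h_ks_n^{-\rho_k/2}$. Let $\Lambda_n$ be the likelihood ratio of $\mu_{n,h}$ to $\mu$ based on $(X_1,\dots,X_n)$. Then, under $P_\mu$,
\[
\log\Lambda_n=y^\top T_n-\tfrac12|y|^2+o_p(1).
\]
\end{theorem}

\begin{remark}
The experiment is thus locally asymptotically mixed normal, with information matrix $\kappa^{1/2}\Pi B^{-2}\kappa^{1/2}$. The information is nonsingular once the common scale is fixed by setting $h_k=0$ for one $k\in\cL$. By Theorem \ref{th:clt}, the local parameter of $\hat\lambda_n$ asymptotically maximizes the quadratic above. Hence $\hat\lambda_n$ is efficient in the sense of the convolution and local asymptotic minimax theorems for such experiments \cite{Jeg}. The bound applies even when $\mu$ is known up to the scales of its coordinates, and $\hat\lambda_n$ attains it with $\mu$ unknown.
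\end{remark}

\section{Hypothesis Testing}\label{sec5}

An observer sees which arms are played but not what they pay. For a set $S$ of $k_0\ge2$ arms, not necessarily leading ones, the observer wishes to test
\[
\mathsf H_0:\ m_j=m_k\ \text{ for all }j,k\in S .
\]
Let $\mathcal H$ be the space of vectors that are constant on $S$, and put
\[
\Theta_n=\min_{\theta\in\mathcal H}\big|\hat B_n^{-1}\Pi_nD_n^{1/2}(\hat\lambda_n-\theta)\big|^2 .
\]

\subsection{Under the null hypothesis}

The space $D_n^{1/2}\mathcal H$ is spanned by $(\sqrt{\nu_{nk}}1_{\{k\in S\}})_k$ and the coordinate vectors outside $S$. By \eqref{eq:growth} it converges almost surely. It contains $\sqrt{f_n}$, so $\Pi_nD_n^{1/2}\mathcal H$ converges to a subspace $\mathcal H_\infty$ of $\ran\Pi$ of dimension $d-k_0$. Since $\ran\Pi$ has dimension $d-1$, Theorem \ref{th:clt} gives
\[
\Theta_n=\operatorname{dist}^2(T_n,B^{-1}\mathcal H_\infty)+o_p(1)\longrightarrow\chi^2(k_0-1)\quad\text{in law}.
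\]
The critical values are therefore those of the test in \cite{YHLB}.

\subsection{Under the alternative hypothesis}

Suppose that $\lambda_j\ne\lambda_k$ for some $j,k\in S$. Let $v$ be the difference of the $j$th and $k$th coordinate vectors. The vector $D_n^{-1/2}v$ lies in $\ran\Pi_n$ and tends to zero. Its inner product with $D_n^{1/2}(\hat\lambda_n-\theta)$ equals $\hat\lambda_{nj}-\hat\lambda_{nk}$ for every $\theta\in\mathcal H$. Hence $\Theta_n\to\infty$ in probability.

Now let $\mu$ satisfy $\mathsf H_0$ and consider $\mu_{n,h}$. By Theorem \ref{th:lamn} and Le Cam's third lemma, the limit of $T_n$ given $\kappa$ becomes $\cN(y,\Pi)$. So $\Theta_n$ converges to a mixture of noncentral $\chi^2(k_0-1)$ laws with noncentrality $\operatorname{dist}^2(y,B^{-1}\mathcal H_\infty)$. This is the law of the likelihood ratio statistic in the limit experiment.

\section{Examples}\label{sec6}

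Compare a leading arm with an inferior arm whose payoff has coefficient of variation $c$. At the rate given by the number of plays of the inferior arm, the log ratio of the means is estimated with variance $c^2$ by the sample means and $\beta^2$ by $\hat\lambda_n$, where $\beta^2-\beta=c^2$. The relative efficiency is $1-1/\beta$. The same value applies to all contrasts in the setting of Corollary \ref{co:pem}.
\begin{center}
\begin{tabular}{lccc}
\hline
Payoff & $c^2$ & $\beta$ & $1-1/\beta$\\
\hline
Bernoulli$(0.8)$ & $0.25$ & $1.207$ & $0.172$\\
Exponential, or Bernoulli$(0.5)$ & $1$ & $1.618$ & $0.382$\\
Bernoulli$(0.1)$ & $9$ & $3.541$ & $0.718$\\
Bernoulli$(0.01)$ & $99$ & $10.462$ & $0.904$\\
\hline
\end{tabular}
\end{center}
These are limits, and the slow convergence of $\hat\Gamma_n$ will matter in finite samples. The proofs allow any consistent nonnegative definite estimator of $\Gamma$ in its place, for example $\Gamma_n$ when $V$ is known.

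\appendix
\section{Proofs of main results}\label{appA}

The plan is to replace the hidden payoffs by Gaussian ones, and then to replace the nonlinear filter by a Kalman filter. Both steps preserve null sets. The relation $B^2-B=\Gamma$ is the limiting Riccati equation of this filter. The steps are carried out in Appendix \ref{appB}, which uses nothing from this appendix except the following notation and may be read first.

\medskip\noindent\textbf{Conventions.}
The constants $C$ and $\delta>0$, and those implicit in $O(\cdot)$, may change from line to line and may depend on the sample point. We write $\bar O(1)$ for a sequence that is $O(n^\epsilon)$ for every $\epsilon>0$. We write $x_n\simeq y_n$ if $\sum(x_n-y_n)$ converges with tails $O(n^{-\delta})$. Further, $\E_n=\E(\cdot\mid\F_n)$, the symbol $\circ$ is the coordinatewise product, $\hel$ is the Hellinger distance, $t_i=s_i/s_n$, and $b=\min_k\rho_k/8$. For a $C^1$ function $\phi$ on $(0,1]$ put
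\[
\|\phi\|_b=\sup_t\,t^{-b}\big(|\phi(t)|+t|\phi'(t)|\big).
\]
On bounded sets of symmetric matrices $K,K'\ge2bI$, Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\|t^K-t^{K'}\|_b\le C\|K-K'\| .
\end{equation}

\noindent\textbf{Schemes.}
A \emph{scheme} is either the urn, for which we set $u_{nk}=\log(H_{nk}/(m_k\nu_{nk}))$, or an adapted process in which $X_{n+1}$ has conditional law $p_n(\cdot\,;u_n)$ for some adapted $u_n$. In both cases $\E_nX_{n+1}=N_{n+1}z_n(\lambda+u_n)$. The \emph{tame event} of the scheme is
\[
\cT=\Big\{\sup_n\nu_{nk}^{1/2-\epsilon}|u_{nk}|<\infty\ \text{ for all $k$ and all }\epsilon>0\Big\}.
\]
In the \emph{Gaussian scheme}, $u_n=D_n^{-1}G_n$ with $G_n=\sum_{i\le n}X_i\circ g_i$. Here $g_n\sim\cN(0,V)$ is independent of $X_n$ and the past, and $\F_n=\sigma(X_i,g_i:i\le n)$. For the urn we put $\Xi_n=\sum_{i\le n}X_i\circ\xi_i$. Finally, define
\begin{gather*}
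\omega_{n+1}=\eta_{n+1}-\E_n\eta_{n+1}=\eta_{n+1}(\lambda+u_n),\qquad
\zeta_{n+1}=D_n^{-1/2}(X_{n+1}\circ\xi_{n+1}),\\
J_n=N_{n+1}D_n^{-1/2}\big(\diag z_n-z_nz_n^\top\big)D_n^{-1/2},\\
U_{n+1}=D_n^{-1/2}\diag(X_{n+1})V\diag(X_{n+1})D_n^{-1/2}.
\end{gather*}
In the Gaussian scheme, $g$ replaces $\xi$ in the definition of $\zeta$.

\begin{proof}[Proof of Lemma \ref{le:growth}]
The urn is tame by Lemma \ref{le:couple}, so Lemma \ref{le:basic} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lik}]
Let $q_n$, $Q$ and $\Omega_0$ be as defined before Lemma \ref{le:kalman}, and put
\[
\Omega_1=\Omega_0\cap\Big\{\sum_n\hel^2\big(q_n,p_n(\cdot\,;u_n^*)\big)<\infty\Big\}.
\]
By Lemmas \ref{le:equiv} and \ref{le:KLS},
\begin{equation}\label{eq:master}
P_\mu\text{ and }Q^*\text{ are equivalent on }\Omega_1 .
\end{equation}
By Lemma \ref{le:kalman}, $\Omega_1$ holds almost surely on the tame event of every scheme. Thus $P_\mu(\Omega_1)=1$. Also $Q^*(\Omega^*\setminus\Omega_1)=0$, because $\Omega^*$ is the tame event of $Q^*$. Finally $P_\mu(\Omega^*)=1$, since $T_n=\bar O(1)$ by Lemma \ref{le:basic}(d). This proves the equivalence. The last assertion is the convergence of the density process.
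\end{proof}

\begin{proof}[Proof of Corollary \ref{co:pem}]
Put $r=\beta-1$. Here $z_n=f_n$, $\rho=I$, $\Gamma=c^2\Pi$ and $R=r\Pi$. Let $Z_n'$ be the vector of proportions in the deterministic urn. Its total mass is $S_n'=s_n^{r+1}/(r+1)+O(s_n^r)$. Since $f_n-f_{n-1}=(X_n-N_nf_{n-1})/s_n$, we have
\[
S'_n(Z_n'-f_n)-S'_{n-1}(Z_{n-1}'-f_{n-1})=(s_n^r-S_n'/s_n)(X_n-N_nf_{n-1}).
\]
Summing gives, for every sequence of draws,
\[
s_n(Z_n'-f_n)=r\sum_{i\le n}t_i^rD_{i-1}^{1/2}\eta_i+O(\log n).
\]
Let $u'_{nk}=\log(Z'_{nk}/f_{nk})$. On the tame event of any scheme, Lemma \ref{le:basic}(c),(d) gives $\Pi\eta_n\simeq\eta_n$ and then $D_n^{1/2}u_n'=R_nT_n+O(n^{-\delta})$. By \eqref{eq:hell}, $\sum\hel^2(p_n(\cdot\,;u_n'),p_n(\cdot\,;u_n^*))<\infty$ there. On the intersection of this convergence event with $\Omega_1$, the laws $P_\mu$, $Q^*$ and $Q^\beta$ are equivalent.

Since $P_\mu(\mathcal I)=1$, it remains to show that $Q^\beta$ is tame on $\mathcal I$. Under $Q^\beta$ the sequence $Z_n'$ is a martingale with increments $O(1/n)$. Hence $Z_n'-Z_\infty'$, and then also $f_n-Z_\infty'$, is $n^{-1/2}\bar O(1)$. On $\mathcal I$ all coordinates of $Z'_\infty$ are positive, and tameness follows.
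\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dich}]
Assume (i)--(iii). Then $\Gamma=\Gamma'$ for every probability vector $Z$ supported on $\cL$. Lemma \ref{le:kalman} requires no relation between $V$ and the scheme, so $P_\mu(\Omega_1\cap\Omega_1')=1$. By Lemma \ref{le:basic}(d), $R_nT_n-R_n'T_n'=O(n^{-\delta})$ almost surely under $P_\mu$. So the squared Hellinger distances between the transitions of $Q^*$ and ${Q^*}'$ are summable. Now \eqref{eq:master} and Lemma \ref{le:KLS} give $P_\mu\ll P_{\mu'}$. The converse follows by symmetry.

If (i) fails, the laws are singular because $\log\nu_{nk}/\log n\to\rho_k$. Suppose that (i) holds and that (ii) or (iii) fails. We use Theorem \ref{th:gamma}(i), whose proof does not depend on the present one. Along a subsequence, $\hat\Gamma_n$ converges almost surely to $\Gamma$ under $P_\mu$ and to $\Gamma'$ under $P_{\mu'}$. Both matrices are functions of $Z$, and so of the draws. It therefore suffices to show that $P_\mu(\Gamma=\Gamma')=0$.

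Put $W=V-V'$. For $k\notin\cL$ we have $(\Gamma-\Gamma')_{kk}=W_{kk}$, which settles a failure of (ii) at such a $k$. For distinct $j,k\in\cL$, take the vector with entries $Z_j^{-1/2}$ at $j$, $-Z_k^{-1/2}$ at $k$, and zero elsewhere. It lies in $\ran\Pi$, and the quadratic form of $\Gamma-\Gamma'$ at this vector is
\[
\frac{W_{jj}}{Z_j}+\frac{W_{kk}}{Z_k}+\chi(W_{jj}+W_{kk}-2W_{jk}).
\]
In all remaining cases this is, for some $j$ and $k$, a nonzero analytic function on the open simplex over $\cL$. By Lemma \ref{le:null} it vanishes with probability zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gamma}]
\emph{The preliminary estimator.} By Lemma \ref{le:basic}(a), uniformly for $i<n$ and bounded $h$,
\begin{equation}\label{eq:shift}
\eta_{i+1}(\lambda+D_n^{-1/2}h)=\eta_{i+1}-a_i\big(\rho\Pi+O(s_i^{-\delta})\big)t_i^{\rho/2}h .
\end{equation}
Let $Y_n=T_n(\rho/2)$, which is $O_p(1)$ by Lemma \ref{le:weighted}. Evaluate the objective defining $\tilde\lambda_n$ at $\lambda+D_n^{-1/2}h$. By \eqref{eq:shift} and Lemma \ref{le:basic}(d), its gradient in $h$ is
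\[
\sum_{i\le n}D_n^{-1/2}D_{i-1}^{1/2}\eta_i(\lambda+D_n^{-1/2}h)=Y_n-\Pi h+o(1).
\]
We may restrict $h$ to $\ran\Pi_n$. By concavity, a maximizer exists with probability tending to one, and modulo constants
\begin{equation}\label{eq:prelim}
\tilde\lambda_n=\lambda+D_n^{-1/2}\tilde h_n,\qquad\tilde h_n=O_p(1).
\end{equation}

\emph{A quadratic law.} We argue as for the quadratic strong laws of stochastic approximation \cite{Pel}. Take $w_n$ from Lemma \ref{le:weighted}, and form the column vectors $x_n=(w_n,Y_n)$ and $e_n=(\zeta_n,\omega_n)$. Then $x_n=\bar O(1)$ and $x_{n+1}=\E_nx_{n+1}+e_{n+1}$. By \eqref{eq:obs},
\[
\E_nx_{n+1}=(I-a_nK)x_n+O(n^{-1-\delta}),\qquad K=\begin{pmatrix}\rho/2&0\\-\rho\Pi&\rho/2\end{pmatrix}.
\]
By Lemma \ref{le:basic}(b), \eqref{eq:lyap} and Lemma \ref{le:rec}(a), we have $\sum_{i\le n}e_ie_i^\top=\diag(\rho\Sigma,\rho\Pi)\log s_n+O(1)$. Put $\mathcal S_n=\sum_{i<n}a_ix_ix_i^\top$. Summing the increments of $x_ix_i^\top$ gives
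\[
K\mathcal S_n+\mathcal S_nK^\top=\diag(\rho\Sigma,\rho\Pi)\log s_n+\mathcal M_n-x_nx_n^\top+O(1),
\]
where $\mathcal M_n$ is a martingale with predictable variation $O(1+\tr\mathcal S_n)$.

The eigenvalues of $K$ are positive. So the map $\mathcal S\mapsto K\mathcal S+\mathcal SK^\top$ has an inverse that preserves nonnegative definiteness, and $\tr\mathcal S_n\le C(\log n+\|\mathcal M_n\|)$. The martingale strong law gives $\mathcal M_n=o(\tr\mathcal S_n)+O(1)$. Therefore
\begin{equation}\label{eq:trace}
\tr\mathcal S_n=O(\log n)\quad\text{almost surely},
\end{equation}
and $\mathcal M_n=O_p(\sqrt{\log n})$ by Lenglart's inequality. Since $x_n=O_p(1)$, solving the linear equation yields
\[
\frac{\mathcal S_n}{\log s_n}=\begin{pmatrix}\Sigma&\Sigma\Pi\\\Pi\Sigma&\Pi+2\Gamma\end{pmatrix}+O_p\big((\log n)^{-1/2}\big).
\]

By \eqref{eq:shift}, \eqref{eq:prelim} and Lemma \ref{le:basic}(d), we have $|\tilde Y_i-Y_i|\le O_p(1)\,t_i^b$ uniformly in $i\le n$. Hence $\sum_{i<n}a_i|\tilde Y_i-Y_i|^2=O_p(1)$. By the Cauchy--Schwarz inequality and \eqref{eq:trace}, replacing $Y_i$ by $\tilde Y_i$ changes $\mathcal S_n$ by $O_p(\sqrt{\log n})$. The map $[\,\cdot\,]_+$ is Lipschitz, so (i) follows.

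\emph{The lower bound.} Build both urns on the same stacks, as in Lemma \ref{le:couple}. Along a given sequence of draws their compositions differ by $\epsilon m_k\Xi_{ik}$, and both are comparable to $\nu_{ik}$, uniformly in $\epsilon$. By \eqref{eq:hell}, the squared Hellinger distance between their transitions at time $i$ is $O(\epsilon^2a_i|D_i^{-1/2}\Xi_i|^2)$. Now $D_i^{-1/2}\Xi_i=w_i+O(i^{-\delta})$ by Lemma \ref{le:basic}(d). So by \eqref{eq:trace} the sum over $i<n$ is $O(\epsilon^2\log n)$, almost surely under $\mu$. Lemma \ref{le:KLS}(b) gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
The limit of $T_n$ is part of Lemma \ref{le:weighted}. Since $\hat M_n\to M$ in probability, that lemma also gives $T_n(\hat M_n)=T_n+o_p(1)$. By \eqref{eq:shift} and \eqref{eq:prelim},
\[
T_n(\hat M_n,\tilde\lambda_n)=T_n-\int_0^1t^M\rho\Pi t^{\rho/2}\,\frac{dt}t\ \tilde h_n+o_p(1)=T_n-B^{-1}\Pi\tilde h_n+o_p(1),
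\]
because $M+\rho/2=\rho B$. Substitute this into the definition of $\hat\lambda_n$. The terms in $\tilde h_n$ cancel, and $\Pi T_n=T_n+o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lamn}]
We work with the measures $\PP$ and $\tilde\PP$ of Lemma \ref{le:couple}. Let $L_n$ be the likelihood ratio of $\mu_{n,h}$ to $\mu$ for the first $n$ draws, given the stacks. Let $\tilde L_n$ be its analogue for the Gaussian scheme, in which the alternative replaces $u_i$ by $u_i+\theta$. Then $\Lambda_n=\E(L_n\mid X_1,\dots,X_n)$. We evaluate this conditional expectation by representing the alternative in a second way, whose likelihood ratio is asymptotically a function of the draws.

\emph{Step 1: comparison of $L_n$ and $\tilde L_n$.} In the Gaussian scheme, let $v_i$ be $\F_i$-measurable, with $\max_{i<n}|v_i|\to0$ and $\sum_{i<n}a_i|D_i^{1/2}v_i|^2=O(1)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
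\sum_{i<n}\log\frac{p_i(X_{i+1};u_i+v_i)}{p_i(X_{i+1};u_i)}
=\sum_{i<n}\Big[v_i^\top D_i^{1/2}\omega_{i+1}-\tfrac12\E_i\big(v_i^\top D_i^{1/2}\omega_{i+1}\big)^2\Big]+o(1),
\end{equation}
since the remainder is $O(\sum_{i,k}z_{ik}|v_{ik}|^3)$. Take $v_i=\theta$. By the stable martingale central limit theorem, $\tilde L_n$ converges in law to a mixture of lognormal variables of mean one. Hence $(\tilde L_n)$ is uniformly integrable under $\tilde\PP$.

In the urn, the alternative multiplies $H_{ik}-\iota l$ by $\exp(\theta_k+O(|\theta_k|/\nu_{ik}))$. Therefore
\[
\log L_n=\sum_{i<n}\big[\theta^\top X_{i+1}-\log\E_ie^{\theta^\top X_{i+1}}\big]+O(|\theta|\log n).
\]
The same formula holds exactly for $\tilde L_n$, with the transitions of the Gaussian scheme. The two transitions at time $i$ are at Hellinger distance $O(s_i^{-1/2-\delta})$. By the Cauchy--Schwarz inequality, the $i$th terms differ by
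\[
O(s_i^{-1/2-\delta})\Big(\sum_kz_{ik}\theta_k^2\Big)^{1/2}=O(s_i^{-1-\delta}t_i^b).
\]
So $L_n/\tilde L_n\to1$ almost surely.

\emph{Step 2: a shift of the hidden noise.} Let $n_0=\lfloor\sqrt n\rfloor$, and let $\Phi$ be as in Lemma \ref{le:weighted}. Replace $Z$ and $\kappa$ by their empirical values at time $n_0$, reading $\rho R$ as $\rho^{1/2}R\rho^{1/2}$. This gives $y_n$ and $\psi_n$, functions of the first $n_0$ draws, with
\[
|y_n-y|+\|\psi_n-\Phi y\|_b=O(n^{-\delta}).
\]
Put $\psi_{nl}=\psi_n(t_l)1_{\{l>n_0\}}$. Consider the process in which $g_l$, given $X_l$ and the past, has covariance $V$ and mean $V\diag(X_l)D_{l-1}^{-1/2}\psi_{nl}$, and in which $X_{i+1}$ has law $p_i(\cdot\,;D_i^{-1}G_i+v_i)$ with
\[
v_i=\theta-D_i^{-1}\sum_{l\le i}D_{l-1}^{1/2}U_l\psi_{nl}.
\]
The sum in $v_i$ removes the accumulated means from $G_i$. So the centered $g_l$ drive the draws exactly as under the alternative. Consequently $(X_1,\dots,X_n,g_1,\dots,g_{n_0})$ has the same law in this process as under $\tilde L_n\,d\tilde\PP$.

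Let $L_n^*$ be the density of this process on $\F_n$ with respect to $\tilde\PP$. Then $\log L_n^*$ is the sum of the left side of \eqref{eq:taylor} and
\[
\sum_{l\le n}\big(\psi_{nl}^\top\zeta_l-\tfrac12\psi_{nl}^\top U_l\psi_{nl}\big).
\]
By Lemma \ref{le:basic}(b) and summation by parts, $D_i^{1/2}v_i=\phi(t_i)+O(n^{-\delta})$ uniformly in $i\le n$, where
\[
\phi(t)=t^{\rho/2}\kappa^{1/2}h-\int_0^t(v/t)^{\rho/2}\rho\Sigma\Phi(v)y\,\frac{dv}v .
\]
We have $\Pi\kappa^{1/2}h=By$ and $\Pi\Sigma\Phi(v)y=\Gamma\Phi(v)y=Bv^{\rho/2}(I-v^{\rho R})y$. Hence
\[
\Pi\phi(t)=t^{\rho/2}By-t^{\rho/2}(B-t^{\rho R})y=t^My .
\]
Since $\omega_{i+1}=\Pi_i\omega_{i+1}$, the linear terms of $\log L_n^*$ add up to
\[
y^\top\sum_{i\le n}\big(t_i^M\omega_i+\Phi(t_i)\Pi\zeta_i\big)+o_p(1).
\]
To justify this, first replace the coefficients by their versions frozen at time $n_0$, and by zero before $n_0$. The change is predictable and $O(n^{-\delta})$, so its conditional variance tends to zero. Then pass to the limiting coefficients by \eqref{eq:unif}.

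By \eqref{eq:rep} and \eqref{eq:var}, we conclude that under $\tilde\PP$
\begin{equation}\label{eq:star}
\log L_n^*=\ell_n+o_p(1),\qquad \ell_n=y_n^\top T_n-\tfrac12|y_n|^2 .
\end{equation}
Note that $\ell_n$ is a function of $X_1,\dots,X_n$.

\emph{Step 3: return to the urn.} Let $\Psi=d\PP/d\tilde\PP$, and fix constants $c,c'>0$. Put
\[
\Psi_n=\tilde\E(\Psi\wedge c\mid X_i,g_i:i\le n_0).
\]
This converges boundedly to the conditional expectation of $\Psi\wedge c$ given all the $(X_i,g_i)$. Uniformly over functions $0\le\varphi\le1$ of the first $n$ draws,
\begin{align*}
\E(\varphi\Lambda_n)=\tilde\E(\Psi\varphi L_n)
&\ge\tilde\E\big((\Psi\wedge c)\varphi\tilde L_n\big)-o(1)=\tilde\E(\Psi_n\varphi\tilde L_n)-o(1)\\
&=\tilde\E(\Psi_n\varphi L_n^*)-o(1)\ge\tilde\E\big((\Psi\wedge c)\varphi\,(e^{\ell_n}\wedge c')\big)-o(1).
\end{align*}
The first line uses Step 1. The second uses the equality of laws in Step 2, and then \eqref{eq:star}.

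Letting $c\to\infty$ gives $\E(e^{\ell_n}\wedge c'-\Lambda_n)^+\to0$. On the other hand $\E\Lambda_n=1$, while the stable convergence of $T_n$ gives $\lim_{c'\to\infty}\lim_n\E(e^{\ell_n}\wedge c')=1$. Hence $\Lambda_n-e^{\ell_n}\to0$ in probability. Since $\ell_n=O_p(1)$ and $y_n\to y$, the theorem follows.
\end{proof}

\section{Technical results}\label{appB}

\begin{lemma}\label{le:basic}
In every scheme, almost surely on $\cT$, relation \eqref{eq:growth} and the following statements hold.
\begin{enumerate}
\item[(a)] For $v=O(n^{-\delta})$, $\ \eta_{n+1}(\lambda+v)=\eta_{n+1}-a_n(\rho\Pi+O(n^{-\delta}))D_n^{1/2}v$.
\item[(b)] Both $J_n$ and $\E_n\omega_{n+1}\omega_{n+1}^\top$ equal $a_n(\rho\Pi+O(n^{-\delta}))$. Also $U_{n+1}\simeq\E_nU_{n+1}\simeq a_n\rho\Sigma$, and $\sum_{i=n}^{2n}\|U_i\|=O(1)$.
\item[(c)] Let $\alpha_n,\beta_n$ be adapted matrices with $\beta_n=O(1)$ and $\alpha_n=\alpha+O(n^{-\delta})$, where $\alpha$ is random. Then the partial sums of $\beta_n\eta_{n+1}$ are $\bar O(1)$, and $\alpha_n\beta_n\eta_{n+1}\simeq\alpha\beta_n\eta_{n+1}$.
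\item[(d)] For $K,K'$ as in \eqref{eq:duhamel}, $T_n(K)=\bar O(1)$ and $|T_n(K)-T_n(K')|\le\bar O(1)\|K-K'\|$. For $r\ge0$,
\[
\sum_{i\le n}t_i^rD_n^{-1/2}D_{i-1}^{1/2}\eta_i=\sum_{i\le n}t_i^{rI+\rho/2}\eta_i+O(n^{-\delta}).
\]
\end{enumerate}
In the urn and in the Gaussian scheme, (c) and (d) also hold with $\zeta$ in place of $\eta$.
\end{lemma}

\begin{proof}
Let $\sigma_n=N_{n+1}/\sum_j\rho_j\nu_{nj}e^{u_{nj}}$ and $\tau_n=\sum_{i<n}\sigma_i$. Then $\E_nX_{n+1,k}=\rho_k\sigma_n\nu_{nk}e^{u_{nk}}$, and
\[
\log\frac{\nu_{n+1,k}}{\nu_{nk}}-\rho_k\sigma_n=\frac{X_{n+1,k}-\E_nX_{n+1,k}}{\nu_{nk}}+\rho_k\sigma_n(e^{u_{nk}}-1)+O\Big(\frac{X_{n+1,k}}{\nu_{nk}^2}\Big).
\]
The series $\sum_nX_{n+1,k}\nu_{nk}^{-4/3}$ is bounded by a deterministic constant, so its compensator is finite. On $\cT$ we have $u_{nk}=O(\nu_{nk}^{-1/3})$, and it follows that $\sum_n\sigma_n\nu_{nk}^{-1/3}<\infty$. Thus the three terms on the right have convergent sums, and $\nu_{nk}e^{-\rho_k\tau_n}$ has a limit in $(0,\infty)$. Summing over $k$ shows that $e^{\tau_n}\asymp s_n$. Hence $\nu_{nk}\asymp n^{\rho_k}$ and $\sigma_n\asymp1/n$. By Lemma \ref{le:rec}(a), the three series then have tails $O(n^{-\delta})$. This gives \eqref{eq:growth}.

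It follows that $z_{nk}(\lambda+v)=\rho_kf_{nk}(1+O(n^{-\delta}))$ for $v=O(n^{-\delta})$, and that $\rho\sqrt{f_n}=\sqrt Z+O(n^{-\delta})$. This gives the formula for $J_n$, also with $\lambda+v$ in place of $\lambda$. Part (a) follows because the derivative of $N_{n+1}z_n$ is $D_n^{1/2}J_nD_n^{1/2}$. Under both sampling rules,
\[
\E_nX_{n+1,j}X_{n+1,k}=\big[1_{\{j=k\}}N_{n+1}z_{nk}+N_{n+1}(N_{n+1}-1)z_{nj}z_{nk}\big](1+O(n^{-\delta})).
\]
By Assumption \ref{as1} and summation by parts, $N_{n+1}(N_{n+1}-1)/s_n\simeq\chi a_n$. Also $\|U_{n+1}\|\le C\sum_kX_{n+1,k}/\nu_{nk}$, so $\E_n\|U_{n+1}\|^2=O(n^{-1-\delta})$. These facts give (b).

By (a) with $v=u_n$, we have $\E_n\eta_{n+1}=n^{-1}\bar O(1)$, and the conditional variance of $\eta_{n+1}$ is $O(1/n)$. Lemma \ref{le:rec}(a) gives the first claim of (c). For the second, let $n'$ be the largest power of two not exceeding $n$. The same lemma gives $(\alpha_n-\alpha_{n'})\beta_n\eta_{n+1}\simeq0$. The factor $\alpha_{n'}-\alpha$ is constant on dyadic blocks, so the first claim gives $(\alpha_{n'}-\alpha)\beta_n\eta_{n+1}\simeq0$.

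The first part of (d) follows from (c), \eqref{eq:duhamel} and summation by parts. For the second part, (c) gives $s_i^{-\rho/2}D_{i-1}^{1/2}\eta_i\simeq\kappa^{1/2}\eta_i$, and we sum by parts again. The arguments apply to $\zeta_{n+1}$, which has conditional mean zero and conditional variance $O(1/n)$.
\end{proof}

\begin{lemma}\label{le:couple}
The urn and the Gaussian scheme are almost surely tame. They can be realized by equivalent measures $\PP$ and $\tilde\PP$ on one space, so that the squared Hellinger distance between their transitions is $O(n^{-1-\delta})$. Moreover, given $X_1,\dots,X_n$, the laws of the future draws of the Gaussian scheme started from any two values of $G_n$ are equivalent.
\end{lemma}

\begin{proof}
We use the stack construction familiar from bandit theory. For each of the finitely many possible values $x$ of a draw, take a sequence $(\xi^x_j)_j$ of independent copies of $\xi_1$ and a sequence $(g^x_j)_j$ of independent $\cN(0,V)$ vectors. Couple the two as in Lemma \ref{le:einmahl}, independently for different $x$. When $x$ is drawn for the $j$th time, use $\xi_j^x$ and $g_j^x$. Given the stacks, generate the draws by the rule of the urn under $\PP$, and by the rule of the Gaussian scheme under $\tilde\PP$.

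By time $n$, a value $x$ with $x_k>0$ has been drawn fewer than $\nu_{nk}$ times. Hence, for almost all stacks and \emph{every} sequence of draws,
\[
|\Xi_{nk}|+|G_{nk}|=O(\nu_{nk}^{1/2+\epsilon})\ \text{ for all }\epsilon>0,\qquad \Xi_{nk}-G_{nk}=O(\nu_{nk}^{1/2-\delta}).
\]
Since $H_{nk}/m_k=\nu_{nk}+\Xi_{nk}+O(1)$ and $H_{nk}\ge H_{0k}$, the urn satisfies
\begin{equation}\label{eq:u}
u_{nk}=\Xi_{nk}/\nu_{nk}+O(\nu_{nk}^{-1+\epsilon}).
\end{equation}
So both schemes are tame.

Relative to $p_n(x;0)$, the transition of the urn has log-weight $x^\top u_n+O(\sum_kx_k/\nu_{nk})$, and that of the Gaussian scheme has log-weight $x^\top D_n^{-1}G_n$. By \eqref{eq:hell} and \eqref{eq:growth}, under either measure their squared Hellinger distance is
\[
O\Big(\sum_kz_{nk}\nu_{nk}^{-1-2\delta}\Big)=O(n^{-1-\delta'})
\]
for some $\delta'>0$. Apply Lemma \ref{le:KLS} with the stacks in the initial $\sigma$-field. The last assertion is proved in the same way, because changing $G_n$ changes every later $G_i$ by a fixed vector.
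\end{proof}

We now construct the Kalman filter. For $G\in\mathbb R^d$ put $w=D_n^{-1/2}G$ and $u=D_n^{-1}G$. Write $\eta_{n+1}[x]$ for the value of $\eta_{n+1}$ when $X_{n+1}=x$. Then
\[
p_n(x;u)=p_n(x;0)\exp\big(w^\top\eta_{n+1}[x]-\tfrac12w^\top J_nw-r_n(G)\big),
\]
where $r_n(G)$ is the remainder in the second order Taylor expansion of $N_{n+1}\log\sum_kz_{nk}e^{u_k}$ at $u=0$. It does not depend on $x$, and
\begin{equation}\label{eq:r}
r_n(G)\le2\bar N|u|\ \text{ always},\qquad |r_n(G)|\le C\sum_kz_{nk}|u_k|^3\ \text{ if }|u|\le1 .
\end{equation}

Define Gaussian measures $\gamma_n$, depending on the first $n$ draws and possibly degenerate, as follows. Let $\gamma_0$ be the point mass at zero. Let $\gamma_n^+(dG\mid x)$ be the probability measure proportional to
\[
\exp\big(w^\top\eta_{n+1}[x]-\tfrac12w^\top J_nw\big)\gamma_n(dG).
\]
Let $\gamma_{n+1}$ be the convolution of $\gamma_n^+(\cdot\mid X_{n+1})$ with $\cN(0,D_n^{1/2}U_{n+1}D_n^{1/2})$. With $c_n=\int e^{r_n}d\gamma_n$, the identity
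\begin{equation}\label{eq:bayes}
c_n\,q_n(x)\,\gamma_n^+(dG\mid x)=e^{r_n(G)}\,p_n(x;D_n^{-1}G)\,\gamma_n(dG)
\end{equation}
defines a positive probability vector $q_n$. Let $Q$ be the law of the draws with transitions $q_n$. Put
\[
\Delta_n=\int|e^{r_n}-1|\,d\gamma_n,\qquad\Omega_0=\Big\{\sum_n\Delta_n<\infty\Big\}.
\]

\begin{lemma}\label{le:kalman}
In every scheme, almost surely on $\cT$, both $\Delta_n$ and $\hel^2(q_n,p_n(\cdot\,;u_n^*))$ are $O(n^{-1-\delta})$.
\end{lemma}

\begin{proof}
Let $\hat w_n$ and $W_n$ be the mean and covariance of $D_n^{-1/2}G$ under $\gamma_n$. Put $W_n^+=W_n(I+J_nW_n)^{-1}$. Under $\gamma_{n+1}$, the mean and covariance of the same vector are
\begin{equation}\label{eq:kalman}
\hat w_n+W_n^+(\eta_{n+1}-J_n\hat w_n)\qquad\text{and}\qquad W_n^++U_{n+1}.
\end{equation}
Since $W_n^+\le W_n$, the covariance of $\gamma_n$ is at most $\sum_{i\le n}\diag(X_i)V\diag(X_i)\le CD_n$. So $W_n$ is bounded.

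It is convenient to normalize by the smoother sequence $\check D_n=\kappa s_n^{\rho}=D_n(I+O(n^{-\delta}))$. Let $\check w_n$ and $\check W_n$ be the mean and covariance of $\check D_n^{-1/2}G$ under $\gamma_n$. Note that $\check D_{n+1}^{-1/2}=(I-a_n\rho/2+O(a_n^2))\check D_n^{-1/2}$.

\emph{The covariance.} By \eqref{eq:kalman} and Lemma \ref{le:basic}(b),
\[
\check W_{n+1}-\check W_n\simeq a_n\big(\rho\Sigma-\tfrac12(\rho\check W_n+\check W_n\rho)-\check W_n\rho\Pi\check W_n\big).
\]
So the nonnegative definite matrix $F_n=\rho^{1/2}\Pi\check W_n\Pi\rho^{1/2}$ satisfies
\[
F_{n+1}-F_n\simeq a_n\big(\rho^2\Gamma-\tfrac12(\rho F_n+F_n\rho)-F_n^2\big).
\]
The right side vanishes at $\rho R$, because $R+R^2=\Gamma$. Put $E_n=F_n-\rho R$ and $K_n=\frac12(\rho+F_n+\rho R)\ge\rho/2$. Then
\[
E_{n+1}-E_n\simeq-a_n(K_nE_n+E_nK_n).
\]
Lemma \ref{le:rec}(b), with the Frobenius inner product, gives $E_n=O(n^{-\delta})$. Hence
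\begin{equation}\label{eq:gain}
\Pi_nW_n^+\Pi_n=R+O(n^{-\delta}).
\end{equation}

\emph{The mean.} By \eqref{eq:kalman},
\[
\check w_{n+1}=\big(I-a_n[\rho/2+\check W_n\rho\Pi+O(n^{-\delta})]\big)\check w_n+e_n,\qquad e_n=\check D_{n+1}^{-1/2}D_n^{1/2}W_n^+\eta_{n+1}.
\]
By Lemma \ref{le:basic}(c), $e_n\simeq W_n^+\eta_{n+1}$, and the partial sums of $e_n$ are $\bar O(1)$. The bounded matrix $\rho/2+\check W_n\rho\Pi$ is block triangular for the decomposition $\ran\Pi\oplus\ker\Pi$. Its diagonal blocks converge to the restriction of $M$ and to $1/2$. It is therefore eventually coercive for the squared norm $|\Pi x|^2+\epsilon|(I-\Pi)x|^2$, if $\epsilon$ is small. Lemma \ref{le:rec}(b) gives $\check w_n=\bar O(1)$.

By Lemma \ref{le:basic}(c) and \eqref{eq:gain}, $\Pi e_n\simeq\Pi_nW_n^+\Pi_n\eta_{n+1}\simeq R\eta_{n+1}$. Thus
\[
\Pi\check w_{n+1}-(I-a_nM)\Pi\check w_n\simeq R\eta_{n+1}.
\]
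The sequence $RT_n(M)$ satisfies the same relation, since $T_{n+1}(M)=(s_n/s_{n+1})^MT_n(M)+\eta_{n+1}$. By Lemmas \ref{le:rec}(b) and \ref{le:basic}(d),
\begin{equation}\label{eq:mean}
\hat w_n=\bar O(1),\qquad\Pi_n\hat w_n=R_nT_n+O(n^{-\delta}).
\end{equation}

\emph{Conclusion.} On $\{|u|\le1\}$, \eqref{eq:r} gives $|r_n(G)|=O(n^{-1-\delta})|w|^3$. On the complement, $|w|\ge\min_k\nu_{nk}^{1/2}$. Under $\gamma_n$ the vector $w$ is Gaussian, with mean $\bar O(1)$ and bounded covariance. By the first bound in \eqref{eq:r}, the complement therefore contributes less than any power of $n$ to $\Delta_n$. Hence $\Delta_n=O(n^{-1-\delta})$.

Evaluating the Gaussian integral in \eqref{eq:bayes} gives, with $\eta=\eta_{n+1}[x]$,
\begin{align*}
q_n(x)&\propto p_n(x;0)\exp\big(\eta^\top(I-W_n^+J_n)\hat w_n+\tfrac12\eta^\top W_n^+\eta\big),\\
p_n(x;u_n^*)&\propto p_n(x;0)\exp(\eta^\top R_nT_n).
\end{align*}
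Here $\eta=\Pi_n\eta=O(n^{-\delta})$ uniformly in $x$. By \eqref{eq:mean}, the two exponents are bounded and differ by $O(n^{-\delta})|\eta|$. Since $\sum_xp_n(x;0)|\eta|^2=\tr J_n=O(1/n)$, inequality \eqref{eq:hell} completes the proof.
\end{proof}

\begin{lemma}\label{le:equiv}
$P_\mu$ is equivalent to the restriction of $Q$ to $\Omega_0$.
\end{lemma}

\begin{proof}
By Lemma \ref{le:couple} we may replace $P_\mu$ by the law $\tilde P$ of the draws in the Gaussian scheme. By Lemma \ref{le:kalman}, $\tilde P(\Omega_0)=1$. Iterating \eqref{eq:bayes} gives
\[
\frac{Q(X_1,\dots,X_n)}{\tilde P(X_1,\dots,X_n)}\prod_{i<n}c_i=\tilde\E\Big(\exp\sum_{i<n}r_i(G_i)\ \Big|\ X_1,\dots,X_n\Big).
\]
The product converges in $(0,\infty)$ on $\Omega_0$. By tameness and \eqref{eq:r}, $\sum_i|r_i(G_i)|<\infty$ almost surely. So $Y=\inf_{n\ge0}\exp\sum_{i<n}r_i(G_i)$ lies in $(0,1]$. The lower limit of the right side is at least $\tilde\E(Y\mid X_1,X_2,\dots)>0$. Hence $\tilde P\ll Q$.

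Conversely, let $\tilde P(E)=0$. Fix $\epsilon>0$, a time $n$, and the first $n$ draws. Let
\[
\tau=\inf\Big\{j\ge n:\sum_{i=n}^j\Delta_i>\epsilon\Big\},
\]
a stopping time for the draws. For $l\ge n$ define a law $Q^l$ of the future draws as follows. Use the transitions $q_i$ until time $\tau\wedge l$, then sample $G$ from $\gamma_{\tau\wedge l}$ and continue with the Gaussian scheme. By the last assertion of Lemma \ref{le:couple}, $Q^n(E)=0$.

By \eqref{eq:bayes}, the laws $q_l(x)\gamma_l^+(dG\mid x)$ and $p_l(x;D_l^{-1}G)\gamma_l(dG)$ of the pair $(x,G)$ differ by at most $\Delta_l$ on any event. So the total variation distance between $Q^{l+1}$ and $Q^l$ is at most
\[
\E_Q(\Delta_l1_{\{l<\tau\}}\mid X_1,\dots,X_n).
\]
These bounds sum to at most $\epsilon$. Hence $Q^l$ converges in total variation to a law that gives $E$ mass at most $\epsilon$. On $\{\tau=\infty\}$ this law agrees with $Q(\cdot\mid X_1,\dots,X_n)$. Averaging over the first $n$ draws gives
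\[
Q\Big(E\cap\Big\{\sum_{i\ge n}\Delta_i\le\epsilon\Big\}\Big)\le\epsilon .
\]
Let $n\to\infty$ and then $\epsilon\to0$. This gives $Q(E\cap\Omega_0)=0$.
\end{proof}

\begin{lemma}\label{le:weighted}
Consider the urn or the Gaussian scheme. Put
\[
w_n=\sum_{i\le n}t_i^{\rho/2}\zeta_i,\qquad\Phi(t)=t^{\rho/2}\int_t^1\rho\,v^{\rho R}\,\frac{dv}v .
\]
Then
\begin{gather}
\sup_{\|\phi\|_b\le1}\Big(\Big|\sum_{i\le n}\phi(t_i)\omega_i\Big|+\Big|\sum_{i\le n}\phi(t_i)\zeta_i\Big|\Big)=O_p(1),\label{eq:unif}\\
\eta_{n+1}=\omega_{n+1}+a_n\rho\Pi w_n+O(n^{-1-\delta}),\label{eq:obs}\\
T_n=\sum_{i\le n}\big(t_i^M\omega_i+\Phi(t_i)\Pi\zeta_i\big)+o_p(1),\label{eq:rep}\\
\int_0^1\big(t^M\rho\Pi t^M+\Phi(t)\rho\Gamma\Phi(t)\big)\frac{dt}t=\Pi .\label{eq:var}
\end{gather}
Moreover $T_n\to\cN(0,\Pi)$ stably. The bound \eqref{eq:unif} also holds for $\eta$. In particular $w_n$ and $T_n(\rho/2)$ are $O_p(1)$, and $T_n(K_n)=T_n+o_p(1)$ for any symmetric $K_n$ tending to $M$ in probability.
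\end{lemma}

\begin{proof}
The vectors $\omega_n$ and $\zeta_n$ are conditionally uncorrelated martingale differences. Their conditional covariances are given by Lemma \ref{le:basic}(b), since $\E_n\zeta_{n+1}\zeta_{n+1}^\top=\E_nU_{n+1}$. They satisfy
\begin{equation}\label{eq:lyap}
\E_n\big(|\omega_{n+1}|^{2+\epsilon_0}+|\zeta_{n+1}|^{2+\epsilon_0}\big)\le C\sum_kz_{nk}\nu_{nk}^{-1-\epsilon_0/2}=O(n^{-1-\delta}).
\end{equation}
Stop the sequences when $n\E_n(|\omega_{n+1}|^2+|\zeta_{n+1}|^2)$ first exceeds a large constant. With probability close to one this never happens. By Doob's inequality, the maximal partial sum of the stopped sequences over a block $\{i:2^{-j-1}<t_i\le2^{-j}\}$ is bounded in $L^2$, uniformly in $j$ and $n$. By summation by parts, the block contributes at most $C2^{-jb}$ times this maximum to \eqref{eq:unif}. This proves \eqref{eq:unif}, and shows that the terms with small $t_i$ are uniformly negligible.

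On each interval $[2^{-j},1]$, the stable functional central limit theorem for martingales \cite[Chapter 7]{HL} applies by \eqref{eq:lyap}. After summation by parts, a weighted sum is a continuous function of the weight and the partial sum process. So for every $\F_\infty$-measurable $\phi$ with $\|\phi\|_b<\infty$,
\begin{equation}\label{eq:fclt}
\sum_{i\le n}\phi(t_i)\binom{\omega_i}{\zeta_i}\longrightarrow\cN\Big(0,\int_0^1\phi(t)\diag(\rho\Pi,\rho\Sigma)\phi(t)^\top\frac{dt}t\Big)\quad\text{stably}.
\end{equation}

By \eqref{eq:u} and Lemma \ref{le:basic}(d), $D_n^{1/2}u_n=w_n+O(n^{-\delta})$. Now Lemma \ref{le:basic}(a) gives \eqref{eq:obs}. Insert \eqref{eq:obs} into a weighted sum and exchange the order of summation. Uniformly over $\|\phi\|_b\le1$,
\[
\sum_{i\le n}\phi(t_i)\eta_i=\sum_{i\le n}\phi(t_i)\omega_i+\sum_{i\le n}\Big(\int_{t_i}^1\phi(v)\rho\Pi(t_i/v)^{\rho/2}\frac{dv}v\Big)\zeta_i+o(1).
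\]
The error made by replacing Riemann sums with integrals is $O(\sum_it_i^b|\zeta_i|/i)$. It tends to zero because $\zeta_i\to0$ by \eqref{eq:lyap}. Since $b<\min_k\rho_k/2$, the coefficient of $\zeta_i$ has bounded norm $\|\cdot\|_b$. So \eqref{eq:unif} holds for $\eta$, and the last sentence of the lemma follows from \eqref{eq:duhamel}. Taking $\phi(t)=t^M$ gives \eqref{eq:rep}.

It suffices to check \eqref{eq:var} on a common eigenvector of $\rho$ and $R$ in $\ran\Pi$. If the eigenvalue of $R$ is $r>0$, the integral equals
\[
\frac1{2r+1}+\frac{r(r+1)}{r^2}\Big(1-\frac2{r+1}+\frac1{2r+1}\Big)=\frac1{2r+1}+\frac{2r}{2r+1}=1 .
\]
If $r=0$, the two terms are $1$ and $0$. The limit of $T_n$ follows from \eqref{eq:rep}, \eqref{eq:var} and \eqref{eq:fclt}.
\end{proof}

The last lemma adapts the argument of Aletti, May and Secchi \cite{AMS}, who excluded atoms of the limit by a conditional central limit theorem.

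\begin{lemma}\label{le:null}
If $|\cL|\ge2$, the law of $(Z_k)_{k\in\cL}$ gives no mass to the zero set of a nonzero real analytic function on the open simplex.
\end{lemma}

\begin{proof}
Regard the function as one on $\mathbb R^{\cL}$ modulo constants, evaluated at the limit $x_\infty$ of $x_n=(\log H_{nk})_{k\in\cL}$. Its zero set is covered by countably many sets $\{f=0,\nabla f\ne0\}$, where $f$ runs over the function and its partial derivatives. Fix such an $f$, and let $E=\{f(x_\infty)=0,\nabla f(x_\infty)\ne0\}$.

The conditional mean of $A_{n+1,k}X_{n+1,k}/H_{nk}$ is the same for all $k\in\cL$. So, modulo constants,
\[
x_\infty-x_n=\sum_{i\ge n}e_{i+1}+O_p(1/n),\qquad e_{i+1,k}=\frac{m_k\sqrt{\nu_{ik}}}{H_{ik}}(\omega_{i+1,k}+\zeta_{i+1,k}).
\]
By Lemma \ref{le:basic}(b), $s_n\sum_{i\ge n}\E_ie_{i+1}e_{i+1}^\top$ converges almost surely to the matrix with entries $(\Pi+\Sigma)_{jk}/\sqrt{Z_jZ_k}$. In particular it is asymptotically $\F_n$-measurable. The limiting quadratic form is at least $|v|^2$ when $\sum_kv_k=0$, and the gradient of $f$ has this property. Lyapunov's condition holds by \eqref{eq:lyap}.

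Apply the martingale central limit theorem conditionally on $\F_n$. The conditional law of
\[
Y_n'=\sqrt{s_n}\,\nabla f(x_n)^\top\sum_{i\ge n}e_{i+1}
\]
converges in probability to a normal law, which is nondegenerate on $E$. But on $E$, Taylor's formula gives $Y_n'=-\sqrt{s_n}f(x_n)+o_p(1)$, and $f(x_n)$ is $\F_n$-measurable. Hence $\PP(E\mid\F_n)\to0$ in probability on $E$. By L\'evy's zero--one law, $\PP(E)=0$.
\end{proof}

\section{Some auxiliary results}\label{appC}

Let $p\propto p_0e^{\phi}$ and $p'\propto p_0e^{\phi'}$ be probability vectors, with $|\phi|,|\phi'|\le c$. Then
\begin{equation}\label{eq:hell}
\hel^2(p,p')\le C(c)\sum_xp_0(x)\big(\phi(x)-\phi'(x)\big)^2 .
\end{equation}
Indeed, the logarithms of the two normalizing constants differ by at most $C(c)\sum_xp_0|\phi-\phi'|$, and the exponential is Lipschitz on bounded sets.

\begin{lemma}[Kabanov, Liptser and Shiryaev; see {\cite[Section VII.6]{Shi}} and {\cite[Section V.4]{JS}}]\label{le:KLS}
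Let $\mathcal G_n=\mathcal G_0\vee\sigma(X_1,\dots,X_n)$. Let $P$ and $P'$ be laws on $\bigvee_n\mathcal G_n$ that agree on $\mathcal G_0$ and are equivalent on each $\mathcal G_n$. Let $\hel_n$ be the Hellinger distance between their conditional laws of $X_{n+1}$ given $\mathcal G_n$.
\begin{enumerate}
\item[(a)] $P$ and $P'$ are equivalent on the event $\{\sum_n\hel_n^2<\infty\}$.
\item[(b)] Let $P'$ depend on $n$. If $\sum_{i<n}\hel_i^2\to0$ in $P$-probability, then the total variation distance between $P$ and $P'$ on $\mathcal G_n$ tends to zero.
\end{enumerate}
\end{lemma}

\begin{lemma}[Einmahl \cite{Ein}]\label{le:einmahl}
Let $\xi_j$ be i.i.d.\ centered vectors with covariance $V$ and $\E|\xi_1|^{2+\epsilon_0}<\infty$, where $0<\epsilon_0\le1$. They can be coupled with i.i.d.\ $\cN(0,V)$ vectors $g_j$ so that $\sum_{j\le l}(\xi_j-g_j)=O(l^{1/(2+\epsilon_0)})$ almost surely.
\end{lemma}

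\begin{lemma}\label{le:rec}
(a) Let $e_n$ be martingale differences and $1\le q\le2$. Then $\sum e_n$ converges almost surely on $\{\sum\E_n|e_{n+1}|^q<\infty\}$. Almost surely, $e_n\simeq0$ where $\E_n|e_{n+1}|^2=O(n^{-1-\delta})$, and the partial sums are $\bar O(1)$ where $\E_n|e_{n+1}|^2=O(1/n)$.

(b) Let $x_{n+1}=(I-a_nK_n)x_n+e_n$ in a Euclidean space. Suppose that $K_n$ is bounded and that $\langle K_nx,x\rangle\ge c|x|^2$ for some $c>0$ and all large $n$. If $e_n\simeq0$, then $x_n=O(n^{-\delta})$. If the partial sums of $e_n$ are $\bar O(1)$, then $x_n=\bar O(1)$.
\end{lemma}

\begin{proof}
The first statement of (a) is \cite[Theorem 2.17]{HH}. For the others, apply it to $n^{\pm\epsilon}e_n$ with small rational $\epsilon$, and sum by parts.

For (b), let $E_n=-\sum_{i\ge n}e_i$ in the first case and $E_n=\sum_{i<n}e_i$ in the second. For large $n$, the vector $x'_n=x_n-E_n$ satisfies $|x'_{n+1}|\le(1-ca_n/2)|x'_n|+Ca_n|E_n|$. Since $a_n\asymp1/n$, iteration gives both claims.
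\end{proof}

\begin{thebibliography}{99}
\bibitem{AMS} G. Aletti, C. May and P. Secchi (2009). A central limit theorem, and related results, for a two-color randomly reinforced urn. \emph{Adv. Appl. Probab.} 41, 829--844.
\bibitem{CLM1} I. Crimaldi, P.-Y. Louis and I. G. Minelli (2022). An urn model with random multiple drawing and random addition. \emph{Stochastic Process. Appl.} 147, 270--299.
\bibitem{CLM2} I. Crimaldi, P.-Y. Louis and I. G. Minelli (2023). Statistical test for an urn model with random multidrawing and random addition. \emph{Stochastic Process. Appl.} 158, 342--360.
\bibitem{Ein} U. Einmahl (1987). Strong invariance principles for partial sums of independent random vectors. \emph{Ann. Probab.} 15, 1419--1440.
\bibitem{Guo} W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar and A. Pananjady (2022). Learning from an exploring demonstrator: optimal reward estimation for bandits. \emph{Proceedings of AISTATS}.
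\bibitem{HH} P. Hall and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem{HL} E. H\"ausler and H. Luschgy (2015). \emph{Stable Convergence and Stable Limit Theorems}. Springer.
\bibitem{JS} J. Jacod and A. N. Shiryaev (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\bibitem{Jeg} P. Jeganathan (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. \emph{Sankhy\=a Ser. A} 44, 173--212.
\bibitem{LS} L. C. Le Goff and P. Soulier (2014). Parameter estimation of a two-colored urn model class. arXiv:1405.2322.
\bibitem{Lock} R. Lockhart (1982). On the non-existence of consistent estimates in Galton--Watson processes. \emph{J. Appl. Probab.} 19, 842--846.
\bibitem{MF} C. May and N. Flournoy (2009). Asymptotics in response-adaptive designs generated by a two-color, randomly reinforced urn. \emph{Ann. Statist.} 37, 1058--1078.
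\bibitem{MPS} P. Muliere, A. M. Paganoni and P. Secchi (2006). A randomly reinforced urn. \emph{J. Statist. Plann. Inference} 136, 1853--1874.
\bibitem{Pel} M. Pelletier (1998). On the almost sure asymptotic behaviour of stochastic algorithms. \emph{Stochastic Process. Appl.} 78, 217--244.
\bibitem{Pem} R. Pemantle (1990). A time-dependent version of P\'olya's urn. \emph{J. Theoret. Probab.} 3, 627--637.
\bibitem{PMV} M. Petriconi, N. Menet and C. Vernade (2026). Learning from a bandit learner. arXiv:2610.26103.
\bibitem{Shi} A. N. Shiryaev (1996). \emph{Probability}, 2nd ed. Springer.
\bibitem{YHLB} L. Yang, J. Hu, J. Li and Z. Bai (2024). Asymptotic properties of a multicolored random reinforced urn model with an application to multi-armed bandits. arXiv:2406.10854.
\bibitem{YYJ} L. Yang, X. Yan and D. Jiang (2026). Asymptotic theory and sequential testing for adaptive bandits. arXiv:2602.22768.
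\bibitem{ZHCC} L.-X. Zhang, F. Hu, S. H. Cheung and W. S. Chan (2014). Asymptotic properties of multicolor randomly reinforced P\'olya urns. \emph{Adv. Appl. Probab.} 46, 585--602.
\end{thebibliography}

\end{document}
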